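\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\undo}{\op{undo}}
\newcommand{\stay}{\op{stay}}
\newcommand{\back}{\op{back}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Hi}{\mathsf H}
\newcommand{\res}[1]{\lfloor #1\rfloor}
\newcommand{\NF}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{Normalising Regular Simply-Typed Lambda Trees\\
over a Fixed Vocabulary with Constant Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Between two consecutive symbols of its normal form, a simply-typed lambda
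tree may need a tower of exponentials of reduction steps. We show that these
steps need not be carried out. Fix finite sets of types, variable names and
terminals. Given a graph presenting a closed regular lambda tree over these
sets, a pointer machine can, after linear preprocessing, move from any node
of the normal form to a child, the parent or the binder in constant
worst-case time. This covers recursion schemes of every fixed order, safe or
not.

It follows that the language of every deterministic collapsible pushdown
automaton is recognised in real time by a pointer machine, and is
deterministic context-sensitive. It also follows that the answers to a fixed
monadic second-order query on a finite normal form of base type can be
enumerated with output-linear delay, after preprocessing that is linear in
the size of the unreduced term.
\end{abstract}

\section{Introduction and Related Work}

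A simply-typed lambda term is a very short description of its normal form.
If the term is allowed to be infinite but regular, the normal forms of base
type are the trees generated by higher-order recursion schemes. Much can be
found out about these trees without computing them. Their monadic
second-order (MSO) theories are decidable, as shown by Knapik, Niwi\'nski and
Urzyczyn~\cite{KNU} for safe schemes and by Ong~\cite{Ong06} for all schemes.
Aehlig~\cite{Aehlig} treated automata with trivial acceptance condition by
annotating the term with values from a finite semantics. He pointed out that,
once the automaton and the types are fixed, such an annotation has linear
size.

Producing the tree is another matter. The number of reductions needed to
reach its next symbol has no bound in general. Aehlig deals with this by
continuous normalisation~\cite{Mints,AJ}, which emits a void symbol whenever
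it inspects an application or contracts a redex. This makes the output
steady, but the wait for a proper symbol is as long as before. We ask whether
the wait belongs to the tree or only to this way of computing it.
\begin{quote}
Given a finite graph presenting a simply-typed lambda tree, and a node of the
normal form that has already been reached, how much time is needed to reach
an adjacent node and read its label?
\end{quote}

Our answer is that constant time suffices, after preprocessing in time linear
in the size of the graph (Theorem~\ref{thm:main}). Time is measured in the
worst case on a pointer machine. The constants depend on the
\emph{vocabulary}, that is, on the finite sets of types, variable names and
terminals that may be used. They depend neither on the graph nor on the depth
of the node. Divergence is detected within the same bound. More generally,
any fixed deterministic automaton that walks on the normal form can be run to
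completion in constant time, however far it travels.

We draw two consequences. The first concerns collapsible pushdown automata,
which generate the same trees as recursion schemes~\cite{HMOS}. The language
of a deterministic such automaton, of any order and with arbitrary silent
moves, is recognised by a pointer machine in constant time per letter, and by
a deterministic Turing machine in linear space. Determinism is essential.
Uezato~\cite{Uezato} has recently shown that, for every $m\geq1$, some
non-deterministic scheme generates an $m$-\textsf{EXPTIME}-complete language,
so these languages need not be context-sensitive. The second consequence
concerns lambda terms as compressed representations of finite
trees~\cite{KMS}. The answers to a fixed MSO query can be listed with
output-linear delay, without decompressing the tree.

The closest earlier results are of two kinds. Constant delay after linear
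preprocessing is known for grammar-compressed words, by G\k{a}sieniec,
Kolpakov, Potapov and Sant~\cite{GKPS}, and for grammar-compressed trees, by
Lohrey, Maneth and Reh~\cite{LMR}. Enumeration of MSO queries is due to
Bagan~\cite{Bagan} for explicit trees and to Lohrey and Schmid~\cite{LS} for
grammar-compressed ones. All these grammars are first-order, non-recursive
and do not copy arguments. On the other hand, Engelfriet, Inaba and
Maneth~\cite{EIM} evaluate a fixed composition of deterministic macro tree
transducers, the transducer counterpart of safe terms, in time linear in the
sizes of input and output together. That is a bound for producing a whole
finite tree, and says nothing about a single step or a single branch. We know
of no earlier constant bound on the delay for higher-order terms, safe or not.

The idea of the proof is to treat a whole silent computation as a data
object. It is a word of configurations that is never written out, but can be
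cut in constant time at the first position with a given regular property. We
show that if the computations on some storage can be handled in this way,
then so can the computations on the storage whose states are the
\emph{histories} of the first one. Normalisation is a computation on a fixed
number of iterated histories.

Several ingredients are borrowed. The structure for cutting words adapts
Simon's factorisation forests~\cite{Simon}, whose use for constant delay is
known from Kazana and Segoufin~\cite{KS}, and it rests on the deques of Kaplan
and Tarjan~\cite{KT}. Iterated histories are a variant of collapsible stacks,
presented in the manner of Caucal's iterated unfoldings~\cite{Caucal}. Our
evaluator is Krivine's machine~\cite{Krivine,SW} on long
forms~\cite{Ong06,Ong15}, and it assigns storage levels to orders as
in~\cite{HMOS}. The elimination of look-ahead in Lemma~\ref{lem:semantics} is
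a finite semantics in the spirit of~\cite{Aehlig}, and a simple relative of
logical reflection~\cite{BCOS}. The new part is the representation of runs in
Sections~\ref{sec:runs} and~\ref{sec:rise}.

Section~\ref{sec:lambda} fixes the notions of lambda tree and normal form,
and the machine model. Section~\ref{sec:ropes} provides the data structure
for words. Stores are introduced in Section~\ref{sec:stores} and their
histories in Section~\ref{sec:hist}. Section~\ref{sec:runs} reduces arbitrary
runs on histories to monotone ones, and Section~\ref{sec:rise} implements
those. Section~\ref{sec:eval} describes normalisation as a run. The main
theorem and its consequences are obtained in Section~\ref{sec:main}.

\section{Regular Lambda Trees and their Normal Forms}\label{sec:lambda}

Simple types are built from the base type $\iota$ by arrows. The order of
$\iota$ is $0$. For $m\geq1$, the order of
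$\rho_1\to\dots\to\rho_m\to\iota$ is one more than the largest order of a
$\rho_i$. Terminals are constants of type $\iota\to\dots\to\iota$, possibly
of type $\iota$. A \emph{lambda tree} is a possibly infinite, well-typed term
built from variables and terminals by application and abstraction.

\begin{defi}
A \emph{vocabulary} consists of finite sets of types, of typed variables and
of terminals. A \emph{presentation} over it is a finite rooted graph whose
unfolding is a closed lambda tree. Each vertex is an application, an
abstraction, a variable or a terminal, and carries its type. Only types,
variables and terminals of the vocabulary may occur. The \emph{size} of the
presentation is its number of vertices.
\end{defi}

Finite terms are presentations, with or without sharing. A recursion scheme
over fixed terminals, whose non-terminals have types from a fixed finite set,
has a presentation of linear size over a fixed vocabulary. To obtain it, name
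the parameters of each rule by their position and type.

\begin{defi}
Let $t$ be a lambda tree of type $\vec\rho\to\iota$ and let
$\vec x\colon\vec\rho$ be fresh variables. The \emph{normal form} of $t$ is
defined coinductively. If head reduction of $t\vec x$ ends in
$h\,t_1\dots t_r$, with $h$ a variable or a terminal, then the root is
$\lambda\vec x.h$ and its subtrees are the normal forms of $t_1,\dots,t_r$.
Otherwise the normal form is the single node $\lambda\vec x.\bot$.

If the head of a node is a variable, the \emph{binder} of the node is the
ancestor, possibly the node itself, that binds this variable. The
\emph{label} of a node gives its type, its number of children and its head.
A variable is given by its position in the list of its binder.
\end{defi}

This is the $\eta$-long B\"ohm tree. For a recursion scheme it is the usual
generated tree. Over a fixed vocabulary there are finitely many labels.

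\begin{exa}
Consider the following scheme, where $\mathtt f$ is binary, $\mathtt a$ and
$\mathtt b$ are unary, and $\mathtt e$ is nullary.
\[
\begin{array}{lcl@{\qquad}lcl}
S&=&GD & G\tau&=&\mathtt f\,(\tau B\,\mathtt a\,\mathtt e)\,(G(Q\tau))\\
Dh\varphi x&=&h(h\varphi)x & Q\tau h\varphi x&=&\tau(\tau h)\varphi x\\
B\varphi x&=&\varphi(\mathtt b x)
\end{array}
\]
The side branch at depth $n$ is $\mathtt a\,\mathtt b^N\mathtt e$ with
$N=2^{2^n}$. Head reduction passes through $N$ copies of $B$ before it finds
the letter $\mathtt a$. None of them can be dropped, since each contributes a
letter later on. Higher orders give higher towers.
\end{exa}

Our machine model is the \emph{pointer machine}. It has finitely many
registers, and its memory consists of records with a bounded number of
fields. A field holds a pointer or a symbol from a fixed finite set. There is
no arithmetic. After preprocessing, our algorithms only read records and
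create new ones. They never modify a record or compare pointers. In
particular, every object remains valid after an operation has been applied
to it.

Throughout, ``constant'' and ``bounded'' mean independent of the input graph
and of the arguments of the operation. All finite alphabets, automata and
monoids are chosen independently of the input graph.

\begin{rem}
The vocabulary has to be fixed. With unrestricted types, normalisation is not
elementary, even when the result is a truth value~\cite{Statman}. With fixed
types but unboundedly many variable names, finding the root label is
\textsf{PSPACE}-hard. Indeed, let $\beta=\iota\to\iota\to\iota$ be the type
of truth values. A quantified Boolean formula can be written directly as a
term, using quantifiers of type $(\beta\to\beta)\to\beta$.
\end{rem}

\section{Cutting Words in Constant Time}\label{sec:ropes}

Let $\Gamma$ be a finite alphabet and $h\colon\Gamma^*\to M$ a morphism into
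a finite monoid.

\begin{defi}[Profile]
The \emph{triple} of position $i$ in $w=\gamma_1\dots\gamma_n$ is
\[
\bigl(h(\gamma_1\dots\gamma_{i-1}),\ \gamma_i,\
h(\gamma_{i+1}\dots\gamma_n)\bigr).
\]
The \emph{profile} $[w]$ consists of $h(w)$ and the set of triples of all
positions of $w$.
\end{defi}

Since $[uv]$ is determined by $[u]$ and $[v]$, the profiles of words form a
finite monoid $N$. We apply these notions to words of \emph{items}, where an
item is a piece of data that carries a letter from $\Gamma$.

\begin{defi}[Cut, Atom]
Let $C$ be a set of triples, at least one of which occurs in $w$. To
\emph{cut} $w$ at the first (or last) $C$-position means to return $u$, $a$
and $u'$, where $w=uau'$ and $a$ is the first (or last) item whose triple is
in $C$.

An \emph{atom} is a record that denotes a word of items, stores its profile,
and can be cut in constant time. The factors $u$ and $u'$ are returned as
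bounded lists of atoms.
\end{defi}

A single item is an atom. Representations of the empty word are tacitly
discarded. Taking all triples for $C$ gives access to the first and the last
item. In a product $uyu'$, a position of $y$ is a $C$-position if and only if
its triple in $y$ lies in
\begin{equation}\label{eq:shift}
\{(l,\gamma,r)\mid(h(u)\,l,\ \gamma,\ r\,h(u'))\in C\}.
\end{equation}
So the profiles reduce a cut in a bounded product to a cut in one factor. For
unbounded products we use the following result.

\begin{thm}[Kaplan and Tarjan~\cite{KT}]\label{thm:KT}
There is a purely functional representation of lists that supports
concatenation, and insertion and removal at both ends, in constant worst-case
time.
\end{thm}

\begin{lem}\label{lem:rope}
Finite products of atoms have a representation, called a \emph{rope}, that
stores the profile and supports the following in constant time: turning an
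atom into a rope, concatenating two ropes, and cutting a rope into an item
and two ropes.
\end{lem}
\begin{proof}
For $x,y\in N$ write $x\sim y$ if $NxN=NyN$, and call $y$ \emph{above} $x$ if
$NxN\subsetneq NyN$. The profile of a factor of $w$ is equivalent to $[w]$ or
above it. We use the stability of finite monoids: $xy\sim x$ implies
$x\in xyN$, and $xy\sim y$ implies $y\in Nxy$.

A rope for a non-empty word $w$ consists of $[w]$ and a list, as in
Theorem~\ref{thm:KT}, of \emph{blocks} $b_1,\dots,b_m$ with $w=b_1\dots b_m$
and $[b_i]\sim[w]$ for all $i$. A block is a sequence of at most three
\emph{parts}. A part is an atom, or a rope whose profile is above $[w]$. Thus
ropes are nested to depth at most $|N|$. An atom gives a rope with one block
and one part.

\emph{Concatenation.} Let $u,v$ be given and put $x=[uv]$. If $[u]$ and $[v]$
are both equivalent to $x$, concatenate the lists of blocks. If both are
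above $x$, form one block with the parts $u,v$. Otherwise assume, by symmetry,
that $[u]\sim x$ and that $[v]$ is above $x$. Add $v$ as a part to the last
block of $u$. The profile of this block remains equivalent to $x$. If it now
has four parts, consider its two halves. If both have profiles equivalent to
$x$, make them two blocks. If not, one half has a profile above $x$, and we
merge it into one part by a recursive concatenation. The recursion has depth
at most $|N|$.

\emph{Removing an outer block.} Let $m\geq2$. As $[b_1b_2]\sim[b_2]$, there
is $z\in N$ with $z[b_1b_2]=[b_2]$. For any such $z$ we have
$[b_2\dots b_m]=z[w]$. This profile is equivalent to $[w]$, so we obtain a
rope for $b_2\dots b_m$ in constant time. The last block is removed
symmetrically.

\emph{Cutting.} We claim that the triple $(l,\gamma,r)$ of any position of
$w$ outside $b_m$ is also the triple of a position of $w$ inside $b_1$. Put
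$t=b_2\dots b_m$. By stability there are a word $y$ and $z\in N$ with
$[b_1]=[wy]$ and $[b_m]=z[w]$. Then $[wyt]=[w]$, and so $[b_myt]=[b_m]$. As
$r\in M\,h(b_m)$, this gives $r\,h(yt)=r$. The triple $(l,\gamma,r\,h(y))$
occurs in $wy$, hence in the word $b_1$. As a position of $w=b_1t$, this
occurrence has the triple $(l,\gamma,r\,h(yt))=(l,\gamma,r)$, as claimed.

So the first $C$-position lies in $b_1$ or in $b_m$, and by symmetry so does
the last one. The profiles tell us in which block and in which part. We
remove this block and cut the part, recursively if it is a rope. Then we
concatenate the boundedly many pieces on either side.
\end{proof}

Most atoms below come from substituting words for the items of another rope,
called the \emph{source}. The source has its own alphabet and morphism.

\begin{defi}[Scan]
A \emph{scan} is a deterministic finite automaton that reads a source word
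$a_1\dots a_n$ in a fixed direction and outputs an element of $N$ at each
position. We write $\theta_i$ for the state in which it arrives at $a_i$, and
$x_i$ for the output there. This output depends only on $\theta_i$ and the
letter of $a_i$.
\end{defi}

\begin{lem}[Substitution]\label{lem:subst}
For every scan there is a source morphism with the following property. Let a
rope for $a_1\dots a_n$ and an initial state be given, and let $E_i$ be words
with $[E_i]=x_i$. Suppose that a bounded list of atoms for $E_i$ can be
computed in constant time from a given parameter, a rope for
$a_1\dots a_{i-1}$, the item $a_i$ and the state $\theta_i$. Then an atom for
the product of the $E_i$, in the order of reading, can be created in constant
time without computing any $E_i$.

The final state of the scan can also be found in constant time. So can $a_i$
and $\theta_i$ for the position $i$ at which the scan first moves into a given
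state, if there is one.
\end{lem}
\begin{proof}
Let $g(w)$ be the function that maps a state to the state after reading $w$
and the product of the outputs. This is a morphism into a finite monoid. It
gives the final state directly, and the last claim by one cut.

The new atoms consist of the parameter, ropes for two words $u,w$ such that
$uw$ is a prefix of the source, and the state in which the scan enters $w$.
Such an atom denotes the product of the $E_i$ over the positions of $w$. Its
profile is read off from $g(w)$.

Whether $E_i$ contains a $C$-position of this product is determined by the
stored state and the $g$-triple of $i$ in $w$. One cut $w=w'a_iw''$ therefore
finds the relevant $i$ and gives $\theta_i$. We concatenate $u$ and $w'$,
compute the list for $E_i$, and cut it. The remainder of the product is
denoted by the atoms for $(u,w')$ and $(uw'a_i,w'')$.
\end{proof}

\begin{rem}
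In each application we introduce finitely many kinds of atoms, in a fixed
order. Cutting an atom may \emph{create} atoms of any kind. Apart from source
ropes, it \emph{cuts} only atoms of earlier kinds. So the constant bounds are
not circular.
\end{rem}

\section{Stores, Walkers and Tests}\label{sec:stores}

\begin{defi}[Store]
A \emph{store} $T$ has finite disjoint sets $F$ of \emph{pushes} and $B$ of
\emph{pops}, together called \emph{moves}. Its \emph{nodes} are the words
$v\in F^*$. Each node has a label $\lab(v)$ in a finite set $\Lambda$. A push
acts by $v\cdot f=vf$. A pop $b$ maps each node $v$ to some prefix $v\cdot b$
of $v$, possibly $v$ itself.

A store is \emph{proper} if it satisfies two conditions. First, the label
determines the last letter of a node, which for the empty node is taken to be
a special symbol $\triangleright$. Second, there are pops $\stay$ and $\undo$,
where $\stay$ is the identity and $\undo$ removes the last letter, if any.
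\end{defi}

In our stores only the function $\lab$ depends on the input.

\begin{exa}
Take a finite rooted graph with labelled vertices, computable from the input
in linear time, in which every vertex has one outgoing edge for each $f\in F$.
Its \emph{graph store} has no pops, and labels a word by the label of the
vertex to which it leads.
\end{exa}

\begin{defi}[Walker, Run, Stint]
A \emph{walker} on $T$ has a finite set $Q$ of states and a partial function
$Q\times\Lambda\to Q\times(F\cup B)$. It halts where this function is
undefined. Its \emph{run} from a configuration $(v,q)$ is the resulting
maximal sequence of configurations.

A configuration of this run is \emph{ground} if its node is no longer than any
earlier node of the run. Equivalently, none of the letters pushed during the
run is still present. The \emph{stint} of $(v,q)$ is the longest initial part
of the run in which all nodes have length at least $|v|$. The ground
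configurations of the stint are its \emph{visits}.
\end{defi}

The visits all have the node $v$. In a finite stint their states
$q=q_0,\dots,q_r$ are therefore distinct, and the stint has the form
\begin{equation}\label{eq:stint}
(v,q_0)\,X_0\,(v,q_1)\,X_1\,\dots\,(v,q_r)\,X_r .
\end{equation}
If the walker pushes in $(v,q_j)$, then $X_j$ is the stint of the next
configuration. Otherwise $X_j$ is empty.

We shall need walkers that write notes and look ahead. Both features are put
into the store.

\begin{defi}[Product, Test]
Let $S$ be a finite non-empty set. The store $T\times S$ has the moves $(m,s)$
with $m$ a move of $T$ and $s\in S$. A pop $(b,s)$ removes as many letters as
$b$ removes from the underlying node of $T$. The label of a node consists of
the label of the underlying node and the last letter.

A \emph{test} $Z$ on $T$ is a finite set of rules
\[
p\Leftarrow\lambda,(m_1,p_1),\dots,(m_k,p_k),
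\]
where $p,p_1,\dots,p_k$ are predicate symbols, $\lambda\in\Lambda$ and the
$m_i$ are moves. The sets $Z(v)$ are the least sets such that, for every
rule, $p\in Z(v)$ whenever $\lab(v)=\lambda$ and $p_i\in Z(v\cdot m_i)$ for
all $i$. The store $T^Z$ is $T$ with $Z(v)$ added to the label of $v$.

An \emph{enrichment} of $T$ is obtained by finitely many products and tests.
\end{defi}

Enrichments of proper stores are proper.

\begin{defi}[Simulation]
We write $D\leq D'$ if there are a length-preserving map $e$ from the nodes of
$D$ to those of $D'$, and functions $\kappa,\mu$ independent of the input,
such that
\[
\lab(v)=\kappa(\lab(ev))\qquad\text{and}\qquad
e(v\cdot m)=ev\cdot\mu(m,\lab(ev)).
\]
Here $\mu$ sends pushes to pushes and pops to pops. A store is \emph{derived}
from $T$ if it is $\leq$ some enrichment of $T$. A function $\chi$ from the
nodes of $T$ to a finite set is \emph{definable} if the store obtained by
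adding $\chi$ to the labels is derived from $T$.
\end{defi}

The relation $\leq$ is transitive. A walker on $D$ translates into a walker on
$D'$ that runs in lock-step with it, with corresponding stints and ground
configurations.

\begin{lem}\label{lem:mono}
If $D\leq D'$, then every enrichment of $D$ is $\leq$ some enrichment of $D'$.
More precisely, $D\times S\leq D'\times S'$ and $D^Z\leq D'^{Z'}$ for suitable
$S'$ and $Z'$. Hence ``derived from'' is transitive.
\end{lem}
\begin{proof}
For $S'$ take the set of moves of $D\times S$, and decorate each translated
move with the original one. For $Z'$ take, for each rule with label $\lambda$
and each $\lambda'$ with $\kappa(\lambda')=\lambda$, the rule with label
$\lambda'$ and moves $\mu(m_i,\lambda')$. Derivations at $v$ and at $ev$ then
correspond to each other.
\end{proof}

\begin{lem}\label{lem:observe}
Let a walker on a proper store be given. Describe each configuration of the
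run from $(v,q)$ by its label, its state, and a flag saying whether it is a
visit, another ground configuration, or neither. Let $g$ be a morphism from
such descriptions into a finite monoid. Then the following are definable
functions of $v$: whether the run is finite and, if so, its value under $g$;
and the same for the stint. The label of $v\cdot m$ is also definable, for
every move $m$.
\end{lem}
\begin{proof}
Embed the store in its product with $\{0,1,2\}$, decorating all letters by
$0$. The test first replaces the decoration of the last letter of $v$ by $1$,
using $\undo$ and a push. If $v$ is empty, it records this fact in its
predicate symbols instead. It then follows the walker, decorating all pushes
by $2$. The flag of every configuration is now visible.

We use a predicate $(q,x)$ to say that the rest of the run, from the present
node in state $q$, is finite and has value $x$. Its rules unfold one step of
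the walker. For the stint, the unfolding also stops on reaching a ground
configuration that is not a visit. The last claim is immediate.
\end{proof}

\begin{defi}[Anatomy]
Fix a walker and a morphism on the alphabet $\Lambda\times Q$. The
\emph{anatomy} of a node $v$ says, for each $q$, whether the stint of $(v,q)$
is finite. If it is, the anatomy also gives the states $q_j$ and the profiles
$[X_j]$ in~\eqref{eq:stint}, and the label and state of the last
configuration.
\end{defi}

As $r<|Q|$, a finite automaton can collect these data. So on a proper store
the anatomy is definable.

We can now say what we want to compute. A \emph{tag} is a pointer attached to
a letter of a node. It stays with the letter until the letter is removed, and
it has no influence on labels or moves. Letters pushed by a walker have no
tags.

\begin{defi}[Fast Store]\label{def:fast}
A store is \emph{implementable} if the following holds for every walker and
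every morphism on $\Lambda\times Q$ into a finite monoid. After linear
preprocessing, tagged nodes can be represented by \emph{handles} so that each
of these operations takes constant time.
\begin{enumerate}
\item Give a handle for the empty node. Read the label of a node and the tag
of its last letter. Apply a move, optionally attaching a tag if it is a push.
\item Given $(v,q)$ with a finite run, return a rope $\op{Run}(v,q)$ for the
run and a rope $\op{Ground}(v,q)$ for the sequence of its ground
configurations.
\item Given $(v,q)$ with a finite stint, return a rope $\op{Stint}(v,q)$ for
the stint.
\end{enumerate}
An item of these ropes consists of a handle and a state. Its letter consists
of the label and the state. A store is \emph{fast} if all stores derived from
it are implementable.
\end{defi}

A node may have many handles. Finitely many walkers and morphisms can be
treated at once, by disjoint union and by product. If $D\leq D'$ and $D'$ is
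implementable, then so is $D$. Stores derived from a fast store are fast. In
particular, we may add definable information to the labels of a fast store.

\section{Histories and a Finite Semantics for Tests}\label{sec:hist}

A \emph{history} over $T$ is a word $\pi$ of moves of $T$. We write $\res\pi$
for the node obtained by applying these moves to the empty node. If
$\res\pi=f_1\dots f_n$, then
\begin{equation}\label{eq:hist}
\pi=\ell_0\,f_1\,\ell_1\,\dots\,f_n\,\ell_n,
\end{equation}
where the displayed pushes are those whose letters are never removed. Each
\emph{loop} $\ell_i$ is empty or ends with a pop. The \emph{entries} of $\pi$
are the prefixes $\ent_i(\pi)=\ell_0f_1\dots\ell_{i-1}f_i$ for
$0\leq i\leq n$, where $\ent_0(\pi)=\eps$.

\begin{defi}
The store $\Hi T$ has all moves of $T$ as its pushes, so its nodes are the
histories over $T$. The label of $\pi$ consists of $\lab(\res\pi)$ and the
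last letter of $\pi$. There are three new pops: $\stay$, $\undo$ and $\back$.
The last one maps $\pi$ to $\ent_n(\pi)$, where $n=|\res\pi|$.
\end{defi}

The store $\Hi T$ is always proper.

\begin{exa}
Let $a,b$ be pushes of $T$, and let $p$ be a pop of $T$ that removes one
letter. For $\pi=a\,bpap\,b\,bp$ we have $\res\pi=ab$ and
$\pi\cdot\back=a\,bpap\,b$. The history $\pi\cdot\undo$ leads to $abb$. So a
walker on $\Hi T$ can recover letters that $T$ has lost.
\end{exa}

A test on histories may depend on the whole past. The next lemma shows that
the past can be summarised by finitely many values, kept in the letters of
the current node of $T$.

\begin{lem}\label{lem:semantics}
If $D$ is derived from $\Hi T$, then $D\leq\Hi T'$ for some enrichment $T'$
of $T$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:mono} and induction, it suffices to treat one product and
one test. The identity on nodes shows $(\Hi T)\times S\leq\Hi(T\times S)$.

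Let $Z$ be a test on $\Hi T$, and let $S$ be the power set of its set of
predicate symbols. A \emph{decoration} of $\pi=m_1\dots m_n$ is a history
$\tilde\pi=(m_1,s_1)\dots(m_n,s_n)$ over $T\times S$. We regard $s_i$ as a
\emph{claim} about the prefix $m_1\dots m_{i-1}$.

We define a test $Z'$ on $T\times S$ with predicates $(p,a)$, where $a$ is a
move of $T\times S$ or $\triangleright$. At a node $w$, this predicate is meant
to say that $p$ holds of a history that leads to $w$ and ends with $a$. The
label of such a history in $\Hi T$ is determined by $\lab(w)$ and $a$. For each
rule of $Z$ with that label and with conclusion $p$, we derive $(p,a)$ at $w$
if every premise $(m,p')$ is justified as follows.
\begin{itemize}
\item If $m=\stay$, or if $m=\undo$ and $a=\triangleright$, then $(p',a)$
holds at $w$.
\item If $m=\undo$ and $a=(m',s)$, then $p'\in s$.
\item If $m=\back$, then $(p',a')$ holds at $w$, where $a'$ is the last letter
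of $w$.
\item If $m$ is a move of $T$, then there is $s\in S$ such that $(p'',a)$
holds at $w$ for all $p''\in s$, and $(p',(m,s))$ holds at $w\cdot(m,s)$.
\end{itemize}
In the first three cases, $m$ is a pop of $\Hi T$. These conditions amount to
finitely many rules. For $\tilde\pi$ with last letter $a$, put
$Y(\tilde\pi)=\{p\mid(p,a)\in Z'(\res{\tilde\pi})\}$.

Call $\tilde\pi$ \emph{sound} if the claim about each proper prefix $\pi'$ is
contained in $Z(\pi')$. For sound $\tilde\pi$ we have
$Y(\tilde\pi)\subseteq Z(\pi)$. This follows by induction on derivations in
$Z'$, for all sound decorations at once. In the third case the induction
hypothesis is applied to $\tilde\pi\cdot\back$, which leads to $w$ and ends
with $a'$. In the fourth case it first gives $s\subseteq Z(\pi)$, and then
applies to the sound decoration $\tilde\pi(m,s)$.

Conversely, let $Z_k(\pi)$ consist of the predicates with a derivation of
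height at most $k$. Suppose that the claim about each proper prefix $\pi'$
contains $Z_k(\pi')$. Then $Z_k(\pi)\subseteq Y(\tilde\pi)$, by induction on
$k$. In the step from $k$ to $k+1$, the first three cases follow directly
from the assumption and the induction hypothesis. In the fourth case take
$s=Z_k(\pi)$, and apply the induction hypothesis to $\tilde\pi$ and to
$\tilde\pi(m,s)$.

Let $e\pi$ be the decoration whose claims are exactly the sets $Z(\pi')$. We
have shown $Y(e\pi)=Z(\pi)$. With $T'=(T\times S)^{Z'}$, this set is
determined by the label of $e\pi$ in $\Hi T'$. So we may translate a push $m$
into $(m,Y(e\pi))$ and each pop into itself. This gives
$(\Hi T)^Z\leq\Hi T'$.
\end{proof}

\section{From Rises and Falls to Arbitrary Runs}\label{sec:runs}

We single out two kinds of monotone computation on $\Hi T$.

\begin{defi}[Rise, Fall]
A \emph{rising walker} on $\Hi T$ is a walker that only pushes. Its runs are
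called \emph{rises}.

A \emph{descent program} has finitely many states and comes with a walker $L$
on $T$. Depending on its state and on the label of the current history $\pi$,
it does one of three things.
\begin{itemize}
\item It halts.
\item It applies $\undo$ and enters a new state.
\item It \emph{leaps}. This means that it runs $L$ from $\res\pi$ in a
specified state $r$. If $L$ halts in a ground configuration $(u,r')$, the
program moves to $\ent_{|u|}(\pi)$, in a state determined by $r'$.
\end{itemize}
An instruction that does not lead to a proper prefix of $\pi$ counts as
halting. The sequence of configurations of the program from $(\pi,p)$ is
therefore finite. It is called a \emph{fall}.

We say that $\Hi T$ \emph{has rises and falls} if the following holds for
every rising walker, descent program and morphism. After linear preprocessing
there are handles that support, in constant time, the operations in
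Definition~\ref{def:fast}(1) other than pops, and the construction of ropes
for finite rises and for falls.
\end{defi}

A rising walker is the same as a walker on $T$ that remembers its last move.
Pops need not be required separately. A single $\undo$ is a fall, and so is a
single $\back$, which is a leap in which $L$ halts at once. In both cases we
take the last item of the rope.

\begin{prop}\label{prop:runs}
If $\Hi T'$ has rises and falls for every enrichment $T'$ of $T$, then $\Hi T$
is fast.
\end{prop}
\begin{proof}
Let a walker $W$ and a morphism be given on a store derived from $\Hi T$. By
Lemma~\ref{lem:semantics} we may assume that this store is $\Hi T_1$, for an
enrichment $T_1$ of $T$. It is proper, so the anatomy is definable. We add the
anatomy to the labels and apply Lemma~\ref{lem:semantics} again. Thus we may
assume that $W$ runs on $\Hi T'$ and that the labels show the anatomy at all
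nodes in the image of the simulation. These are the only nodes that we shall
meet. The letter of a configuration is still computed from its label in
$\Hi T_1$.

\emph{Stints.} We show that a pair $(\pi,q)$, taken to denote its finite stint,
is an atom. The profile is given by the anatomy.

For a cut we use a rising walker with states $(q,C)$, one copy for first
positions and one for last positions. At $\pi$ it considers the bounded list
of factors in~\eqref{eq:stint}. From their profiles it determines the factor
that contains the required position. If this factor is a visit, it halts. If
the factor is $X_j$, it makes the push that $W$ makes in $(\pi,q_j)$, takes
over the next state of $W$, and updates $C$ by~\eqref{eq:shift}. The stint in
question gets shorter at every step, so the rise is finite. Its last item
gives the configuration we are looking for.

For each item of the rise, consider the factors to the left of the chosen one.
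Their product, taken along the rise, is the part of the stint before the cut.
The factors to the right, taken along the reversed rise, give the part after
the cut. In both cases an item contributes a bounded list of single items and
stints. This list is computable from the item, and its profile is determined
by the letter. So Lemma~\ref{lem:subst} gives one atom for each side. These
two atoms are only created here. Cutting one of them later cuts at most one
stint, so all cuts take constant time.

\emph{Runs.} A finite run is a product of stints. Each but the first starts at
a proper prefix of the node at which the previous one started. We show that
the starting configurations form a fall.

At $(\pi,q)$ the descent program halts if the stint is infinite or if $W$
halts in it. Otherwise let $\pi\sigma$ be the last node of the stint. The
word $\sigma$ is produced by the rising walker that repeatedly passes to the
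state of the final visit and, if $W$ pushes there, makes this push. The next
move of $W$ takes $\pi\sigma$ to a proper prefix of $\pi$.

If this move is $\undo$, then $\sigma$ is empty, and the program applies
$\undo$. Otherwise the move is $\back$. Then no letter pushed on $T'$ during
$\sigma$ is present in $\res{\pi\sigma}$, for otherwise $\pi\sigma\cdot\back$
would extend $\pi$. So the walker producing $\sigma$, regarded as a walker on
$T'$, halts in a ground configuration with some node $u$. Moreover,
$\pi\sigma\cdot\back=\ent_{|u|}(\pi)$. This step is therefore a leap. The
anatomy tells the program which case applies.

Finally we apply Lemma~\ref{lem:subst} to this fall. Substituting for each item
its stint gives $\op{Run}$. Substituting its bounded list of visits gives
$\op{Ground}$. The ropes for rises and falls are taken over the source
morphisms of the scans used.
\end{proof}

\section{Implementing Rises and Falls}\label{sec:rise}

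All preprocessing happens in the first step of the induction.

\begin{prop}\label{prop:base}
If $G$ is a graph store, then $\Hi G$ is fast.
\end{prop}
\begin{proof}
Enrichments of graph stores are graph stores. For a product, add the last
letter to the vertex. A test is a propositional Horn program of linear size,
whose least model can be found in linear time~\cite{DG}. So by
Proposition~\ref{prop:runs} it suffices to show that $\Hi G$ has rises and
falls for every graph store $G$.

A history over $G$ is a path. Its handle is a rope with one item for each
prefix, including the empty one. We call these items \emph{cells}. A cell holds
the vertex reached and the tag. Its letter consists of the label of the prefix
in $\Hi G$ and an optional state of the rising walker. Reading and pushing are
done by cutting off the last cell and by concatenation.

A rise depends only on the current vertex, the last letter and the state.
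There are linearly many such triples, and each has at most one successor. We
search backwards from the halting triples. For each triple found, we store a
rope of the cells that its rise appends, together with the states. This takes
one concatenation per triple.

The rise from $(\pi,q)$ consists of this configuration, followed by a
substitution into the stored rope $a_1\dots a_n$. The word $E_i$ is a single
item. Its handle is the concatenation of the handle of $\pi$ with
$a_1\dots a_i$, and its state is the one in $a_i$.

As $G$ has no pops, no leap leads to a proper prefix. A descent program is
therefore a scan of the handle from right to left. For each cell that it
reaches we substitute one item, whose handle is the prefix ending in that
cell. For the other cells we substitute the empty word.
\end{proof}

The next proposition is the centre of the proof. We represent a history by
the node of $T$ to which it leads, and describe each loop in one of two ways.
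Either it can be recomputed from two states, or we keep ropes for all falls
that start at its end. The difficulty is that a single rise may create a huge
number of loops of the second kind. We therefore have to be able to produce
the ropes for any one of them on demand, without producing those for its
predecessors.

\begin{prop}\label{prop:step}
If $T$ is proper and fast, then $\Hi T$ has rises and falls.
\end{prop}
\begin{proof}
Let a rising walker, a descent program $P$ with walker $L$, and a morphism be
given. We may assume that $P$ has a state in which it applies one $\undo$ and
then halts. Regard the rising walker as a walker $R$ on $T$. The set $Q$ of
states of $R$ consists of all pairs of an original state and a last move,
possibly $\triangleright$.

By Lemma~\ref{lem:observe} we may assume that the labels of $T$ show the
anatomy of $R$. We may also assume that they show, for each state of $L$,
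whether $L$ halts in a ground configuration and whether this is a visit. Now
$\pi=\pi\cdot\back$ holds exactly if $\pi$ does not end with a pop of $T$. So
the label of a history shows whether an instruction of $P$ counts as halting.

\medskip\noindent\emph{Step 1: the handles.}
Let $B$ be the set of pops of $T$, and put
$\hat T=T\times((Q\sqcup B)\times Q)$. This store is proper and fast. A
\emph{cache} for a tagged history $\pi$ holds the tag of its last letter and,
for each state $p$ of $P$, a rope for the fall from $(\pi,p)$ without its first
item. We call these ropes \emph{tails}.

Let $\pi$ be factorised as in~\eqref{eq:hist}. A \emph{code} for $\pi$ is a
pair $(w,d_n)$, where $d_n\in Q\sqcup B$ and
\[
w=(f_1,d_0,s_1)(f_2,d_1,s_2)\dots(f_n,d_{n-1},s_n)
\]
is a tagged node of $\hat T$, given by a handle. We fix a state $s_0$ with last
move $\triangleright$, and call $s_n$ the \emph{entry state} of $w$. We
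require the following for all applicable $i$.
\begin{enumerate}
\item[(a)] The last move recorded in $s_i$ is $f_i$. If $f_i$ has a tag in
$\pi$, it is kept in the tag of the $i$-th letter of $w$.
\item[(b)] If $d_i=s_i$, then $\ell_i$ is empty. If $d_i\in Q$ and
$d_i\neq s_i$, then the stint of $R$ from $(f_1\dots f_i,s_i)$ is finite and
has a visit in state $d_i$. In this case $\ell_i$ is the untagged sequence of
moves made up to this visit.
\item[(c)] If $d_i\in B$, then $\ell_i$ ends with $d_i$, and a cache for
$\ell_0f_1\dots f_i\ell_i$ is provided. It is kept in the tag of letter $i+1$
of $w$ or, if $i=n$, with the code itself.
\end{enumerate}
We say that $w$ \emph{fits} $\pi$ if all conditions not involving $d_n$ hold.
In that case the prefix of $w$ of length $i$, paired with its entry state, is
a code for $\ent_i(\pi)$.

Codes are our handles for histories. The empty history has the code
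$(\eps,s_0)$. The label of $\pi$ is determined by $\lab(w)$ and $d_n$. The tag
of its last letter is in the cache if $d_n\in B$, is in the last letter of $w$
if $d_n=s_n$, and is absent otherwise.

\medskip\noindent\emph{Step 2: falls.}
We define a walker $\hat P$ on $\hat T$ that simulates $P$ until it meets a
cache. Its states are the \emph{main} states $(p,d)$ with $d\in Q$, states
$\op{last}(p)$ and $\op{down}(p)$, and the states of $L$. A main configuration
$(w,(p,d))$ stands for $P$ in state $p$ at the history with code $(w,d)$.
Below, $v$ is the node of $T$ underlying the current node, and $s$ is the
current entry state. Where no move is mentioned, the move is $\stay$.
\begin{itemize}
\item In state $(p,d)$, look up the instruction of $P$. If $P$ halts, halt.
If it leaps with the state $r$ of $L$, go to $r$. Suppose it applies $\undo$
and enters $p'$. If $d=s$, go to $\op{down}(p')$. Otherwise let $d'$ be the
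state of the visit before $(v,d)$ in the stint of $(v,s)$. If $R$ pops in
$(v,d')$, go to $(p',d')$. If $R$ pushes $f$ there and enters $s'$, push
$(f,d',s')$ and go to $\op{last}(p')$.
\item In state $\op{last}(p)$, let $d$ be the state of the final visit in the
stint of $(v,s)$. If $R$ pushes $f$ in $(v,d)$ and enters $s'$, push
$(f,d,s')$ and keep the state. Otherwise go to $(p,d)$.
\item In state $\op{down}(p)$, let $(f,d,s)$ be the last letter. If $d\in Q$,
apply $\undo$ and go to $(p,d)$. If $d\in B$, halt.
\item In a state of $L$, act as $L$, decorating pushes in a fixed arbitrary
way. When $L$ halts and determines the state $p$, go to $(p,s)$.
\end{itemize}
By~\eqref{eq:stint}, the state $\op{last}$ leads to a code for the last history
of the stint that starts at the current entry. So the first three clauses
remove exactly one move from the history. A leap ends in a ground
configuration of $L$, where all arbitrarily decorated letters are gone. So the
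fourth clause gives a code for the correct entry.

Hence the main configurations of a run of $\hat P$ from a code are exactly the
items of the fall, up to its end or to the first $\undo$ that reaches a cached
history. In particular, this run is finite.

For a configuration $(w,\sigma)$ of such a run, we define a rope
$\op{Rest}(w,\sigma)$ for the remaining items of the fall. Take
$\op{Run}(w,\sigma)$ in $\hat T$. By Lemma~\ref{lem:subst}, replace each main
configuration by the item it stands for, and erase the others. Then inspect
the last configuration of $\op{Run}(w,\sigma)$. If its state is
$\op{down}(p)$, its last letter holds the cache of the next history. In that
case append the item for this history in state $p$, followed by the cached
tail for $p$. All this takes constant time.

The rope $\op{Fall}((w,d),p)$ is $\op{Rest}(w,(p,d))$ if $d\in Q$. If
$d\in B$, it consists of the first item and the cached tail.

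The simulation of a leap does not use the second component of the code. So if
$w$ merely fits $\pi$, and $P$ leaps from $(\pi,p)$ with the state $r$, then
$\op{Rest}(w,r)$ is the tail of this fall.

\medskip\noindent\emph{Step 3: pushes.}
Let $(w,d)$ be a code for $\pi$. If $f$ is a push of $T$, choose a state $s$
with last move $f$. Then $(w(f,d,s),s)$ is a code for $\pi f$. The given tag,
and the cache of $\pi$ if $d\in B$, go into the tag of the new letter.

If $b$ is a pop of $T$, then $w\cdot b$ fits $\pi b$. The code is
$(w\cdot b,b)$, with a new cache. The tail for $p$ is empty if $P$ halts in
$(\pi b,p)$. It is $\op{Rest}(w\cdot b,r)$ if $P$ leaps with the state $r$. It
is $\op{Fall}((w,d),p')$ if $P$ applies $\undo$ and enters $p'$.

\medskip\noindent\emph{Step 4: rises.}
Let $\hat R$ be the walker on $\hat T$ that acts as $R$, and pushes $(f,q,q')$
when $R$ pushes $f$ while passing from $q$ to $q'$. Consider a finite rise from
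a history $\pi_0$ with code $c_0$. Let $w_0$ be the first component of $c_0$,
and let $q_0$ be the corresponding state of $R$. In $\hat T$ we obtain a rope
\[
\op{Ground}(w_0,q_0)=(w_0,q_0)(w_1,q_1)\dots(w_k,q_k).
\]
Let $\pi_j$ be the history that the rise has reached at $(w_j,q_j)$. The node
$w_j$ is a prefix of $w_0$, with the original decorations and tags, and it fits
$\pi_j$. For $j\geq1$ the history $\pi_j$ ends with a pop, which is recorded in
$q_j$.

The rise is a product of \emph{rounds}. Round $j$ starts with the item at
$\pi_j$. If $R$ then pushes $f$ and enters $s$, the round continues with the
histories of the ensuing stint of $R$. We call these its \emph{interior}.
Otherwise the interior is empty.

We compute a code $c^-$ for $\pi_0\cdot\undo$, by a fall and a cut. The pair
$(c_0,c^-)$ is the parameter of the substitutions below. In Step~5 we prove the
following.
\begin{quote}
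$(*)$ A code $c_j=(w_j,d)$ for $\pi_j$ can be computed in constant time from
the parameter, a rope for $(w_0,q_0)\dots(w_{j-1},q_{j-1})$, and $(w_j,q_j)$.
The computation cuts only ropes of $\hat T$.
\end{quote}
Suppose that $c_j$ is given and that the interior is not empty. Put
\begin{equation}\label{eq:root}
u_j=w_j(f,d,s),
\end{equation}
where the new letter carries the cache of $c_j$, if there is one. By the
definition of $\hat R$, each configuration $(u,q)$ in the stint of $\hat R$
from $(u_j,s)$ is itself a code for the corresponding history. So a
substitution of single items into $\op{Stint}(u_j,s)$ gives an atom for the
interior.

Thus round $j$ can be computed as a list of at most two atoms. Its profile is
given by $q_j$ and the label of $w_j$, which includes the anatomy.
Lemma~\ref{lem:subst}, applied to $\op{Ground}(w_0,q_0)$, now gives an atom for
the rise.

\medskip\noindent\emph{Step 5: proof of $(*)$.}
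For $j=0$, which is recognised by the empty rope, we return $c_0$. For
$j\geq1$ the component $d$ is the pop recorded in $q_j$, and we have to
construct the tails. If $P$ halts or leaps at $\pi_j$, we proceed as in
Step~3. If it applies $\undo$, the fall continues at the last history of round
$j-1$. It may then pass backwards through many rounds.

Consider the fall that starts in a state $p$ at the last history of a round
$i$. Its \emph{passage} through this round consists of its items in the
interior, followed by the item at $\pi_i$ if that is the starting point or is
reached by $\undo$. The passage ends in one of three ways:
\begin{enumerate}
\item[(i)] $P$ halts;
\item[(ii)] $P$ applies $\undo$ at $\pi_i$ and enters some state $p'$;
\item[(iii)] $P$ leaps from $\pi_i$, or leaps out of the interior.
\end{enumerate}

If the interior is not empty, consider the stint of $\hat P$ from
$(u_i,\op{last}(p))$. Its main configurations are exactly the items of the
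passage in the interior. There are three possibilities for its last
configuration. It may be a main configuration in which $P$ halts. It may be
$(u_i,\op{down}(p''))$, in which case $P$ reaches $\pi_i$ in state $p''$.
Or it may have a state of $L$, in which case the next move removes the last
letter of $u_i$ and the leap leaves the interior.

The component $d$ in~\eqref{eq:root} is consulted only in a configuration
$(u_i,\op{down}(p''))$, where the stint ends whatever $d$ is. Tags are not
consulted at all. So the course of this stint does not depend on $c_i$, and we
may determine it using an arbitrary fixed $d$ and no cache. This has two
consequences.

First, by Lemma~\ref{lem:observe}, the profile of the passage and the way it
ends, including the state $p'$, are definable functions of $w_i$ for each $q_i$
and $p$. We add them to the labels of $\hat T$. The walkers $\hat P$ and
$\hat R$ ignore this addition.

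Second, in case (iii) we obtain the remainder of the fall without knowing
$c_i$. For a leap from $\pi_i$ with the state $r$, it is $\op{Rest}(w_i,r)$.
For a leap out of the interior, compute the stint using the arbitrary $d$, take
its last configuration, and make one more step of $\hat P$. This step removes
the letter containing $d$. It therefore gives the same configuration
$(w,\sigma)$ as the true simulation, and the remainder is
$\op{Rest}(w,\sigma)$.

Now scan $(w_0,q_0)\dots(w_{j-1},q_{j-1})$ from right to left, starting in the
state in which $P$ enters round $j-1$. In a state $p$, the scan outputs the
profile of the passage. It then moves to $p'$ in case (ii), and to one of two
absorbing states in cases (i) and (iii). In the absorbing states it outputs the
profile of the empty word.

The word $E_i$ is the passage through round $i$, or is empty if the scan is
already in an absorbing state. To compute it, we would compute $c_i$, form
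$u_i$, substitute into $\op{Stint}(u_i,\op{last}(p))$, and add the item at
$\pi_i$ where appropriate. But Lemma~\ref{lem:subst} creates the atom for the
product of all passages \emph{without} computing any $E_i$.

The tail consists of this atom and a continuation that depends on the final
state of the scan. If $P$ has halted, the continuation is empty. If $P$ has
leapt, one cut of the source locates the round in which this happened, and the
continuation is the remainder constructed above. If the final state is a state
$p'$ of $P$, then the fall has applied $\undo$ at $\pi_0$, and the continuation
is $\op{Fall}(c^-,p')$.

This construction uses boundedly many operations of $\hat T$, creations of
atoms and concatenations. It computes no other $c_i$, and neither $\op{Rest}$
nor $\op{Fall}$ cuts a rope of histories. This proves $(*)$.

\medskip
It remains to check that nothing is circular. Besides single items, we have
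used atoms that substitute single items into runs and stints of $\hat T$.
After these come the atoms for products of rounds and of passages. A cut in one
of the latter uses $(*)$ once and cuts one atom of an earlier kind. So all cuts
take constant time. The finite data are chosen in the following order: the
additional labels of $T$; the walkers $\hat P$ and $\hat R$; the additional
labels of $\hat T$; the scans; and their source morphisms. Finally we take an
implementation of $\hat T$ for these walkers and morphisms.
\end{proof}

\begin{thm}\label{thm:fast}
If $G$ is a graph store, then $\Hi^kG$ is fast for every $k\geq1$.
\end{thm}
\begin{proof}
The case $k=1$ is Proposition~\ref{prop:base}. If $\Hi^kG$ is fast, then all
its enrichments are proper and fast. So Propositions~\ref{prop:step}
and~\ref{prop:runs} show that $\Hi^{k+1}G$ is fast.
\end{proof}

\section{Normalisation as a Run on Iterated Histories}\label{sec:eval}

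Fix a vocabulary, and let a presentation be given. We first bring it into long
form. For each vertex $t$ of type $\vec\rho\to\iota$ we introduce an
\emph{abstraction vertex} $t^*$ of the same type, by the equations
\[
h^*=\lambda\vec y.\,h\,\vec y^{\,*},\qquad
(rs)^*=\lambda\vec y.\,@\,r^*s^*\vec y^{\,*},\qquad
(\lambda x.r)^*=\lambda x\vec y.\,@\,r^*\vec y^{\,*}.
\]
Here $h$ is a variable or a terminal. The possibly empty list $\vec y$ is chosen
so that the body has base type. Its members are new variables named by their
position and type, and $y^*$ is given by the first equation. No capture occurs,
and only finitely many new names are needed.

The body of an abstraction vertex is an \emph{application vertex}. It has a
head, which is a variable, a terminal or $@$, and arguments numbered from $1$.
If the head is $@$, the vertex stands for the application of an additional
successor, numbered $0$, to these arguments. The long form has linear size.
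It arises by $\eta$-expansion, so it has the same normal form.

Let $G$ be the graph store with the following edges. An edge $\op{body}$ leads
from each abstraction vertex to its body. Two parallel edges $\op{call}_i$ and
$\op{open}_i$ lead from each application vertex to its successor number $i$. A
new root has an edge $\op{open}_1$ to the long form of the whole term. All
missing edges lead to a sink. The label of a vertex shows its type and its
bound variables or its head.

\begin{defi}[View]
A \emph{view} is a path in $G$ from the root to an application vertex, in which
every $\op{call}$ edge is annotated with a previously constructed view. This
annotation is the \emph{caller} of the abstraction to which the edge leads.

The \emph{successor} of a view $V$ depends on the head of its last vertex.
\begin{itemize}
\item If the head is $@$, the successor is $V\,\op{call}_0\,\op{body}$.
\item If the head is a variable, consider the last abstraction on $V$ that
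binds it, say as its $i$-th variable. If this abstraction has a caller $U$, the
successor is $U\,\op{call}_i\,\op{body}$.
\end{itemize}
In both cases the new $\op{call}$ edge is annotated with $V$. In all other cases
there is no successor.
\end{defi}

This is Krivine's machine~\cite{Krivine,SW} on long forms. A view denotes the
subterm at its end, in which each variable of a called abstraction is replaced
by the corresponding argument of the caller, instantiated in the same way.
Variables of abstractions entered by an $\op{open}$ edge are fresh and remain
free. Passing to the successor performs the head reductions that consume all
the arguments.

So the normal form is computed as usual. Start with $\op{open}_1\op{body}$ and
take successors. If this never stops, the head is $\bot$. If it stops at $V$,
the head is that of the last vertex of $V$, and the computation for the $i$-th
child starts with $V\,\op{open}_i\,\op{body}$.

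Choose $K\geq2$ larger than the order of every type in the vocabulary. A node
$\pi=\pi^K$ of $\Hi^KG$ determines nodes $\pi^{j}=\res{\pi^{j+1}}$ of $\Hi^jG$
for $1\leq j<K$. In particular, $\pi^1$ is a path in $G$. The label of $\pi$
shows the label of the end of this path and the last letter of every $\pi^j$.

We say that the edges of $G$ are moves of \emph{level} $0$, and that the pops
of $\Hi^jG$ are moves of level $j$. We write the latter as $\undo_j$ and
$\back_j$. The level of an abstraction vertex is $K$ minus the order of its
type.

\begin{defi}
At an application vertex, the walker $\mathcal E$ on $\Hi^KG$ acts as follows.
\begin{itemize}
\item If the head is $@$, it makes the moves $\op{call}_0,\op{body}$.
\item Suppose the head is a variable whose binding abstraction was entered by a
$\op{call}$ edge. Then $\mathcal E$ applies $\undo_1$ until it is at this
abstraction. Let $j$ be the level of the abstraction and $i$ the position of
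the variable in it. The walker applies $\back_2,\dots,\back_j$. It then applies
$\undo_j$ once, and again as long as the last letter of $\pi^j$ is not of level
$0$. Finally it makes the moves $\op{call}_i,\op{body}$.
\item Otherwise it halts.
\end{itemize}
The condition in the second clause is definable by Lemma~\ref{lem:observe}, and
we add it to the labels.
\end{defi}

\begin{lem}\label{lem:eval}
Start with the moves $\op{open}_1,\op{body}$, run $\mathcal E$, and whenever it
halts continue with $\op{open}_i,\op{body}$ for an argument $i$. Then the paths
$\pi^1$ after the $\op{body}$ moves are the paths of the views in the
corresponding computation of Krivine's machine. No move of level $K$ is made.
\end{lem}
\begin{proof}
An abstraction that binds a variable has order at least $1$, and so has level
less than $K$. Hence no move of level $K$ is made, and $\pi$ is the list of all
moves so far. Every $\pi^j$ is a scattered subword of $\pi$. We stamp each of
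its letters with its position in $\pi$.

Suppose that a pop of level $j$ leaves $\pi^j$ ending in the letter with stamp
$s$. Then $\pi^1,\dots,\pi^j$, including their stamps, are as they were directly
after move $s$. Indeed, this letter has been in $\pi^j$ ever since, so the
letters before it have not changed. The lower words are computed from $\pi^j$.

We say, inductively, that a stamp $t$ \emph{represents} a view $V$ if two
conditions hold. First, move $t$ is $\op{body}$, and after it $\pi^1$ is the
path of $V$. Second, let $s$ be the stamp of a $\op{call}$ edge on this path,
leading to an abstraction of level $j$ with caller $U$. Then the last move of
level $0$ before $s$ has a stamp $s'$ that represents $U$, and all moves between
$s'$ and $s$ have level less than $j$.

We show that the stamp of each $\op{body}$ move represents the current view.
This is clearly preserved by an $\op{open}$ step. It is also preserved by the
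step for $@$, where there are no moves between $s'$ and $s$.

Consider the step for a variable. Let $s,s',j,U$ belong to its binding
abstraction. After the $\undo_1$ moves, $\pi^1$ ends with the stamp $s$. The
moves $\back_2,\dots,\back_j$ make $\pi^2,\dots,\pi^j$ end with this stamp as
well. So $\pi^j$ is as it was after move $s$. The moves $s',\dots,s$ all have
level less than $j$, so $\pi^j$ ends with exactly these moves. Only the first
and the last of them have level $0$. The $\undo_j$ moves therefore stop at
$s'$, and $\pi^1$ is now the path of $U$ with its original stamps.

The abstraction entered next has the type of the variable. Its order is
smaller than that of the binding abstraction, so its level is greater than $j$.
All moves made since the last $\op{body}$ have level at most $j$. So the second
condition also holds for the new $\op{call}$ edge.
\end{proof}

\section{Normalisation with Constant Delay}\label{sec:main}

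We regard the normal form as a proper store $\NF$. Its pushes are the child
numbers. Its pops are $\stay$, $\undo$ and $\op{binder}$, where the last one is
the identity unless the head is a variable. A word has the label of the node
that it addresses, or a special label if there is no such node, together with
its last letter.

A walker on $(\NF\times S)^Z$ is thus a tree-walking automaton. It can jump to
binders, leave notes from $S$ on the path to its current node, and look ahead
by means of the test $Z$.

\begin{thm}\label{thm:main}
Fix a vocabulary. Given a presentation of size $n$ over it, a pointer machine
can compute in time $O(n)$ a handle for the root of the normal form. From any
handle it can compute, in constant worst-case time, the label of the node and
handles for its children, its parent and its binder.

More generally, fix also a finite set $S$, a test $Z$ and a walker on
$(\NF\times S)^Z$. Then handles for this store can be provided within the same
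bounds. Given a handle and a state, one can decide in constant time whether the
run is finite and, if so, compute its last configuration.
\end{thm}
\begin{proof}
With each node $u$ of $\NF$ we associate a node $\pi_u$ of $\Hi^KG$. Let
$\pi_\eps=\op{open}_1$. If $ui$ is a node of the normal form, then $\pi_{ui}$ is
obtained from $\pi_u$ by $\op{body}$, the run of $\mathcal E$, and
$\op{open}_i$. Otherwise $\pi_{ui}=\pi_u\op{open}_i$, which leads to the sink.
The prefixes of $\pi_u$ that end with an $\op{open}$ move are exactly the
$\pi_{u'}$ for the prefixes $u'$ of $u$.

Consider the walker that applies $\op{body}$, runs $\mathcal E$ and, if it then
sees a variable, applies $\undo_1$ until it is at the binding abstraction. By
Lemma~\ref{lem:eval}, its run from $\pi_u$ determines the label of $u$. It is
infinite exactly if the head is $\bot$. By Lemma~\ref{lem:observe}, we may
therefore assume that the label of $\pi_u$ shows the label of $u$, including
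whether $u$ is the root.

Now every move $m$ of $\NF$ is carried out by a walker that leads from $\pi_u$
to $\pi_{u\cdot m}$ and halts. For a push this is the definition of $\pi_{ui}$.
To reach the parent, apply $\undo_K$ until the previous $\op{open}$ move is the
last letter. To reach the binder, run the walker of the preceding paragraph and
then apply $\back_2,\dots,\back_K$. This cuts the history after the
$\op{open}$ move that introduced the variable.

For $\NF\times S$ we pass to the product with $S$ and put the notes on the
$\op{open}$ moves. To translate $Z$, replace each premise $(m,p)$ by new
predicates saying that the walker for $m$, continued from a given state, halts
at a node where $p$ holds. Their rules unfold one step. On the original
predicates, the translated test has the value $Z(u)$ at $\pi_u$.

So the given walker, and each single move, becomes a walker on a proper store
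derived from $\Hi^KG$. By Lemma~\ref{lem:observe} we can add to the labels
whether its runs are finite. The resulting store is implementable by
Theorem~\ref{thm:fast}. A handle for $u$ is a handle for $\pi_u$. To execute a
finite run, we compute $\op{Run}$ and cut off the last item.
\end{proof}

We turn to the consequences. A deterministic collapsible pushdown automaton
reads its input from left to right and may make silent moves. It accepts a
word if, after reading it and before reading another letter, it passes through
an accepting state. We use the theorem of Hague, Murawski, Ong and
Serre~\cite{HMOS} that collapsible pushdown automata and recursion schemes
generate the same ranked trees.

\begin{cor}
The language of a deterministic collapsible pushdown automaton, of any order, is
recognised by a pointer machine in constant worst-case time per input letter.
It is also recognised by a deterministic Turing machine in linear space.
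\end{cor}
\begin{proof}
Turn the automaton into a tree generator. Instead of reading a letter, it emits
a node with one child for each letter. It also emits a unary node when it is in
an accepting state for the first time since the last letter, or since the
start. Blocked and diverging computations end in a leaf. The resulting tree is
generated by a recursion scheme. By Theorem~\ref{thm:main}, we can follow the
branch given by the input, with at most two moves per letter, and see whether
the unary node occurs at the end.

The space bound is an instance of known simulations of pointer
machines~\cite{HLMW}, and in our case there is a short argument. The scheme is
fixed, so the memory after preprocessing is fixed as well. From then on the
machine makes linearly many steps. Each step copies a register, loads a field,
creates a record or tests a symbol. The Turing machine keeps only the list of
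instructions executed so far, with the symbols involved.

To find the symbol asked for by the next test, it goes through this list
backwards. It maintains an expression for the symbol, consisting of a register
and a sequence of field names. A copy into this register renames it. A load
into it renames it and adds a field name in front. The creation of a record in
it removes the first field name, and gives either the symbol or a new register.
If the beginning of the list is reached, the expression is evaluated in the
fixed initial memory. The list and the expression both have linear length.
\end{proof}

\begin{cor}
Fix a vocabulary and an MSO formula $\varphi(X)$. Let a presentation of size
$n$ and of base type be given, whose normal form is finite. After preprocessing
in time $O(n)$, the sets $X$ of nodes of the normal form that satisfy $\varphi$
can be enumerated without repetition. Each set $X$ is produced, as a list of
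handles, in time $O(|X|+1)$.
\end{cor}
\begin{proof}
Take a deterministic bottom-up automaton for $\varphi$~\cite{TW}. A depth-first
traversal can evaluate it. As a note on each edge of the current path, it keeps
whether the parent is in $X$ and the states of the left siblings. This is a
walker on $\NF\times S$, except that on its first arrival at a node it has to
choose whether to select the node for $X$.

Call a configuration \emph{live} if some sequence of further choices leads to
acceptance. This is a test. Let $W$ be the walker that declines all nodes until
it reaches one whose selection gives a live configuration, or until the
traversal is over.

We keep a stack of live configurations, each with the list of nodes selected so
far. Initially it holds the starting configuration, if that is live. To produce
an answer, remove an entry from the stack and run $W$ by
Theorem~\ref{thm:main}. If the traversal is over, output the list. Otherwise,
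put the result of declining the current node on the stack, if it is live. Then
select the node, add it to the list and run $W$ again.

Every iteration but the last adds an element to the answer, which gives the
time bound. Every accepting sequence of choices is followed exactly once.
\end{proof}

\begin{rem}
The constants are effective but very large, as every level of histories passes
to power sets and to larger monoids. Also, handles are not canonical. We do not
claim that they can be compared, or converted into addresses, in constant time.
\end{rem}

Finally, our algorithm leaves the lambda calculus. Ropes are a recursive data
type, and they are taken apart and rebuilt arbitrarily often. So
Theorem~\ref{thm:main} does not say that a recursion scheme can be replaced by
an equivalent one whose continuous normal form has only boundedly many
consecutive void symbols. We do not know how to characterise the trees that
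have such a scheme.

\begin{thebibliography}{99}

\bibitem{Aehlig} K.~Aehlig. A finite semantics of simply-typed lambda terms for
infinite runs of automata. \emph{Logical Methods in Computer Science} 3(3:1),
2007.

\bibitem{AJ} K.~Aehlig and F.~Joachimski. On continuous normalization. In
\emph{CSL}, 2002.

\bibitem{Bagan} G.~Bagan. MSO queries on tree decomposable structures are
computable with linear delay. In \emph{CSL}, 2006.

\bibitem{BCOS} C.~Broadbent, A.~Carayol, C.-H.~L.~Ong and O.~Serre. Recursion
schemes and logical reflection. In \emph{LICS}, 2010.

\bibitem{Caucal} D.~Caucal. On infinite terms having a decidable monadic
theory. In \emph{MFCS}, 2002.

\bibitem{DG} W.~F.~Dowling and J.~H.~Gallier. Linear-time algorithms for testing
the satisfiability of propositional Horn formulae. \emph{Journal of Logic
Programming} 1(3), 1984.

\bibitem{EIM} J.~Engelfriet, K.~Inaba and S.~Maneth. Linear-bounded composition
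of tree-walking tree transducers: linear size increase and complexity.
\emph{Acta Informatica} 58, 2021. arXiv:1904.09203.

\bibitem{GKPS} L.~G\k{a}sieniec, R.~Kolpakov, I.~Potapov and P.~Sant. Real-time
traversal in grammar-based compressed files. In \emph{DCC}, 2005.

\bibitem{HMOS} M.~Hague, A.~S.~Murawski, C.-H.~L.~Ong and O.~Serre. Collapsible
pushdown automata and recursion schemes. \emph{ACM Transactions on
Computational Logic} 18(3), 2017.

\bibitem{HLMW} J.~Y.~Halpern, M.~C.~Loui, A.~R.~Meyer and D.~Weise. On time
versus space III. \emph{Mathematical Systems Theory} 19, 1986.

\bibitem{KT} H.~Kaplan and R.~E.~Tarjan. Purely functional, real-time deques
with catenation. \emph{Journal of the ACM} 46(5), 1999.

\bibitem{KS} W.~Kazana and L.~Segoufin. Enumeration of monadic second-order
queries on trees. \emph{ACM Transactions on Computational Logic} 14(4), 2013.

\bibitem{KNU} T.~Knapik, D.~Niwi\'nski and P.~Urzyczyn. Higher-order pushdown
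trees are easy. In \emph{FoSSaCS}, 2002.

\bibitem{KMS} N.~Kobayashi, K.~Matsuda and A.~Shinohara. Functional programs as
compressed data. In \emph{PEPM}, 2012.

\bibitem{Krivine} J.-L.~Krivine. A call-by-name lambda-calculus machine.
\emph{Higher-Order and Symbolic Computation} 20(3), 2007.

\bibitem{LMR} M.~Lohrey, S.~Maneth and C.~P.~Reh. Traversing grammar-compressed
trees with constant delay. In \emph{DCC}, 2016. arXiv:1511.02141.

\bibitem{LS} M.~Lohrey and M.~L.~Schmid. Enumeration for MSO-queries on
compressed trees. In \emph{PODS}, 2024.

\bibitem{Mints} G.~E.~Mints. Finite investigations of transfinite derivations.
\emph{Journal of Soviet Mathematics} 10, 1978.

\bibitem{Ong06} C.-H.~L.~Ong. On model-checking trees generated by higher-order
recursion schemes. In \emph{LICS}, 2006.

\bibitem{Ong15} C.-H.~L.~Ong. Normalisation by traversals. arXiv:1511.02629,
2015.

\bibitem{SW} S.~Salvati and I.~Walukiewicz. Krivine machines and higher-order
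schemes. \emph{Information and Computation} 239, 2014.

\bibitem{Simon} I.~Simon. Factorization forests of finite height.
\emph{Theoretical Computer Science} 72(1), 1990.

\bibitem{Statman} R.~Statman. The typed $\lambda$-calculus is not elementary
recursive. \emph{Theoretical Computer Science} 9(1), 1979.

\bibitem{TW} J.~W.~Thatcher and J.~B.~Wright. Generalized finite automata theory
with an application to a decision problem of second-order logic.
\emph{Mathematical Systems Theory} 2(1), 1968.

\bibitem{Uezato} Y.~Uezato. Unsafe higher-order recursion schemes can generate
non-context-sensitive word languages. arXiv:2612.15314, 2026.

\end{thebibliography}
\end{document}
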